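\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,bm,braket,enumerate}
\numberwithin{equation}{section}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{lmm}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ii}{{\rm i}}
\newcommand{\tp}{^{\rm T}}

\begin{document}
\title{Sensitivity of quantum PageRank to link farms:\\ a threshold at $\log_2\log N$ pages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how many new pages it takes to manipulate the time-averaged quantum PageRank. For wide classes of networks with $N$ pages and few reciprocal links, we construct $\log_2\log N+O(1)$ new pages that receive no link from the network and yet obtain a constant share of the total rank. Their classical PageRank is $O(N^{-1}\log\log N)$. For almost every damping factor, the number of pages is optimal up to the additive constant. At the usual damping factor $0.85$, four pages take more than $11$ percent of the rank from an arbitrarily long directed cycle. The cause is a resonance. We also show that, without resonance, the quantum PageRank of a large sparse network with few reciprocal links and few dangling nodes is asymptotically an explicit affine function of the weighted in-degree.
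\end{abstract}

\noindent Key words: Quantum walk, PageRank, link farm, perturbation theory.

\section{Introduction}
A ranking of web pages is useful only if it is hard to manipulate. The classical PageRank comes with a guarantee of this kind: whoever adds $k$ pages to a network of size $N$, without attracting links from it, obtains a total rank $O(k/N)$.

Paparo and Martin-Delgado \cite{PM} defined a quantum PageRank by means of Szegedy's walk \cite{Sz}. Simulations indicate that it follows the degree distribution, that it depends less on the damping factor than the classical rank, and that a short averaging time suffices \cite{PMCM,Loke,OM}. Honda \cite{Ho} began its rigorous sensitivity analysis. He treated the instantaneous rank of a fixed network under analytic perturbations. He also pointed out that the time average, which is the quantity used for ranking, may behave irregularly, and he proposed extending the theory to graph limits. This leaves the basic question of whether a small part of a large network can change the time-averaged rank substantially.

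We show that it can, and we find the size of the smallest such part. Theorem 4.1 states that $\log_2\log N+O(1)$ new pages can take a constant share of the rank, for every averaging time from $\sqrt N$ to infinity. At the damping factor $0.85$, this applies to every network that has neither dangling nodes nor reciprocal links. It also applies to sparse networks with many dangling nodes and a few reciprocal links. Theorem 4.2 gives a formula for the rank in the absence of resonance, which accounts for the observations above. Theorem 4.3 shows that the number of pages in Theorem 4.1 cannot be reduced in general. As a consequence of these results, the limiting quantum PageRank has no continuous extension to graphons or to local limits.

The mechanism is that of quantum search \cite{Gr,FG}. Random jumps couple the new pages to the network with strength $N^{-1/2}$. If the two parts have eigenvalues that agree to this precision, probability flows from one part to the other. Cottrell and Hillery \cite{CH} identified eigenvalue matching as the condition for finding a graph attached to a large star, and theirs is the closest earlier work we know. Our setting raises two further problems. First, the network has no symmetry. Second, the links carry no weights, so that an eigenvalue can be adjusted only through integer out-degrees. The second problem is one of Diophantine approximation, and it produces the threshold $\log_2\log N$.

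Section 2 fixes the notation, and Section 3 recalls the two ranks and defines link farms. The theorems are stated in Section 4 and proven in Section 5. Section 6 lists the questions that remain open.

\section{Terms and notations}
A {\it network} is a directed graph on a set $V$ of $N$ pages. Loops are allowed, but multiple links are not. The out-degree of page $i$ is $D_i$, and the largest in-degree is $\Delta$. A page with $D_i=0$ is a {\it dangling node}, and $\beta$ is the fraction of such pages. A link $i\to j$ is {\it reciprocal} if $j\to i$ is also a link. In particular, loops are reciprocal.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_p$ for the $p$-norm of a vector, and $\|\cdot\|_{\rm HS}$ for the Hilbert--Schmidt norm. The spectrum of a matrix is $\sigma(\cdot)$. The entrywise square of a vector $x$ is $x^2$, and
\[
u=N^{-1/2}(1,\ldots,1)\tp .
\]
When a set of pages appears in place of a page, as in $\pi(F)$, we mean the sum over that set.

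Statements containing $O(\cdot)$ or $o(\cdot)$ concern sequences of networks with $N\to\infty$. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on the damping factor and on the fixed parameters in the hypotheses.

\section{Background}
\subsection{Google matrix and PageRank}
The hyperlink matrix ${\bm H}=[h_{ij}]$ has $h_{ij}=1/D_i$ if $i\to j$, and $h_{ij}=0$ otherwise. Replacing its zero rows by uniform rows gives a stochastic matrix ${\bm W}=[w_{ij}]$. For a damping factor $\alpha\in(0,1)$, the Google matrix ${\bm G}=[g_{ij}]$ is
\[
g_{ij}=\alpha w_{ij}+\frac{1-\alpha}{N}=\alpha h_{ij}+s_i^2,\qquad
s_i=\begin{cases}\sqrt{1/N}&(D_i=0),\\ \sqrt{(1-\alpha)/N}&(D_i>0).\end{cases}
\]
Its stationary distribution $\pi$ is the classical PageRank \cite{LM}.

We measure the reciprocal links by
\[
{\bm X}=\bigl[\sqrt{h_{ij}h_{ji}}\,\bigr],\qquad r=\|{\bm X}\|_{\rm HS}^2={\rm tr}\,{\bm H}^2 .
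\]
Acyclic networks, such as those in which each page links only to older pages, have $r=0$. Suppose instead that the pages choose their links at random, independently of one another, and that ${\bf E}h_{ij}\le q_j$ with $\sum_jq_j=O(1)$. Then ${\bf E}r\le(\sum_j q_j)^2+\sum_j q_j=O(1)$. The directed Erd\H os--R\'enyi graph is an example.

\subsection{Quantum PageRank}
On ${\bf C}^N\otimes{\bf C}^N$, let ${\bm S}_w$ be the swap of the two factors, and put
\[
\ket{\psi_j}=\sum_{l}\sqrt{g_{jl}}\ket{j,l},\qquad
{\bm B}=\sum_j\ket{\psi_j}\bra{\psi_j},\qquad {\bm U}={\bm S}_w(2{\bm B}-{\bm I}).
\]
The walk starts from $\ket{\psi(0)}=N^{-1/2}\sum_j\ket{\psi_j}$. Following \cite{PM,PMCM}, we define the instantaneous and averaged quantum PageRanks by
\begin{equation}\label{def}
I_q(i,m)=\sum_{j}\bigl|\bra{j,i}{\bm U}^{2m}\ket{\psi(0)}\bigr|^2,\qquad
\bar I_q(t,i)=\frac1t\sum_{m=0}^{t-1}I_q(i,m).
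\end{equation}
Both are probability distributions in $i$. (In \cite{Ho}, the sum over $j$ stands inside the modulus. We use the original definition.) The limit $I_\infty(i)=\lim_{t\to\infty}\bar I_q(t,i)$ exists \cite{AAKV}, and we include it as the case $t=\infty$.

The walk is governed by the symmetric matrix ${\bm T}=[\sqrt{g_{ij}g_{ji}}\,]$, whose spectrum lies in $[-1,1]$ \cite{Sz}. We put ${\bm\Theta}=\arccos{\bm T}$.

\subsection{Formulation and settings}
The attacks simulated in \cite{PMCM} delete the main hubs of a network. We consider a much weaker attacker, who cannot alter any existing page. This model is familiar from the study of classical link spam \cite{GG}.

\begin{definition}
A {\rm farm} is a set $F$ of $k$ new pages together with their outgoing links, which may point to $F$ or to $V$. No link points from $V$ to $F$.
\end{definition}

A prime marks the quantities of the enlarged network, which has $N'=N+k$ pages. Vectors and matrices indexed by $V$ or by $F$ are extended by zero. No link between $V$ and $F$ is reciprocal, so that ${\bm X}'={\bm X}\oplus{\bm X}_F$ with a $k\times k$ matrix ${\bm X}_F$. We call $\bar I_q'(t,F)$ the {\it share} of the farm.

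For the classical rank, stationarity gives $\pi'(F)\le\alpha\pi'(F)+k/N'$. Hence, every farm satisfies
\begin{equation}\label{classical}
\pi'(F)\le\frac{k}{(1-\alpha)N}.
\end{equation}

\section{Main results}
Our main theorem shows that the quantum PageRank obeys no bound comparable to \eqref{classical}.

\begin{thrm}
Assume one of the following conditions.
\begin{enumerate}[\rm(a)]
\item $\alpha>1/\sqrt2$, and the network has no dangling nodes and no reciprocal links.
\item $\alpha>1/2$, $\Delta=o(N)$, $r=O(1)$, and $\limsup\beta<2-1/\alpha$.
\end{enumerate}
Then, for all large $N$, there is a farm $F$ of at most $\log_2\log N+C$ pages, with $o(N)$ links, such that
\[
\max_{f\in F}\bar I'_q(t,f)\ge c\qquad\text{for all }\sqrt N\le t\le\infty .
\]
In case {\rm(a)}, the constants depend only on $\alpha$.
\end{thrm}

Case (a) places no restriction on the degrees or on the density. For $\alpha=0.85$, case (b) allows up to $82$ percent of the pages to be dangling.

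The second theorem identifies the rank when there is no resonance. Define the probability distribution
\begin{equation}\label{law}
p_\alpha(i)=\frac1N\Bigl(1-b_\alpha+b_\alpha\sum_jw_{ji}\Bigr),\qquad b_\alpha=\frac1{4-2\alpha}.
\end{equation}
If there are no dangling nodes, the sum in \eqref{law} is the weighted in-degree $\sum_{j\to i}1/D_j$.

\begin{thrm}
Let $\alpha\in(0,1)$. For every network with $\gamma={\rm dist}(1-\alpha,\sigma(\alpha{\bm X}))>0$, and every $1\le t\le\infty$,
\[
\|\bar I_q(t,\cdot)-p_\alpha\|_1\le C\Bigl(\frac{\sqrt\beta+\sqrt{(1+r)\Delta/N}}{\gamma}+\frac1t\Bigr),
\]
where $C$ depends only on $\alpha$. If there are no reciprocal links, then $\gamma=1-\alpha$.
\end{thrm}

The third theorem gives lower bounds on the size of the farm and on the time.

\begin{thrm}
\begin{enumerate}[\rm(i)]
\item For almost every $\alpha\in(0,1)$ and every $\eta\in(0,1)$, there is a constant $C$ with the following property. Let the network have no dangling nodes, no reciprocal links, and $\Delta\le N^{1-\eta}$. Then every farm with $k\le\log_2\log N-C$ satisfies, for all $1\le t\le\infty$,
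\[
\bar I_q'(t,F)\le CN^{-\eta/4},\qquad \|\bar I'_q(t,\cdot)-p_\alpha\|_1\le C(N^{-\eta/4}+t^{-1}).
\]
\item For every $\alpha$, every network and every farm, $I_q'(F,m)\le(4m+2)^2k/N$.
\end{enumerate}
\end{thrm}

Thus, for almost every $\alpha>1/2$ and for the networks in (i), the smallest farm with a constant share has $\log_2\log N+O(1)$ pages. By (ii), the time $\sqrt N$ in Theorem 4.1 is optimal up to a factor $O(\sqrt{\log\log N})$.

The share itself can be large. Moreover, exceptional values of $\alpha$ do occur in Theorem 4.3(i), and the usual value is one of them.

\begin{thrm}
Let $\alpha>1/2$. Assume that the network has no dangling nodes, no reciprocal links, and $\Delta=o(N)$. Let $t/\sqrt N\to\infty$, where $t=\infty$ is allowed.
\begin{enumerate}[\rm(i)]
\item Some farm of at most $\log_2\log N+C$ pages has share at least $1/4-o(1)$.
\item For each fixed $\varepsilon>0$, some farm of $O(\log\log N)$ pages has share at least $1/2-\varepsilon$ for all large $N$.
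\item Let $\alpha=0.85$, $\Delta=o(\sqrt N)$ and $\nu=N^{-1}\sum_i\sqrt{D_i}=O(1)$. Let $F$ consist of four pages, each of which links to the other three and to any $14$ pages of $V$. Then
\[
\bar I_q'(t,F)=\frac{78}{23(12+17\nu^2)}+o(1).
\]
For the directed cycle, the limit is $78/667=0.1169\ldots$.
\end{enumerate}
\end{thrm}

Our last theorem needs no bound on $r$, but it concerns only one averaging time. It also shows that Theorem 4.3(ii) is sharp.

\begin{thrm}
Let $\alpha\in(0,1)$. Assume that at least $cN$ pages are dangling, and that at least $cN$ other pages have no reciprocal link. Let $k=o(N)$ be a positive integer that is not smaller than the mean square of the in-degrees. Then, for all large $N$, some farm of $k$ pages has share at least a positive constant at $t=\lceil\sqrt{N/k}\,\rceil$.
\end{thrm}

\begin{remark}\rm
Theorem 4.2 accounts for the stability in $\alpha$ observed in \cite{PMCM,OM}. The ordering given by $p_\alpha$ does not depend on $\alpha$. Since $1/4<b_\alpha<1/2$, the Cauchy--Schwarz inequality also gives, for all $\alpha$ and $\tilde\alpha$,
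\[
\sum_i\sqrt{p_\alpha(i)p_{\tilde\alpha}(i)}\ge\sqrt{b_\alpha b_{\tilde\alpha}}+\sqrt{(1-b_\alpha)(1-b_{\tilde\alpha})}\ge\cos\frac\pi{12}>0.96 .
\]
This stability fails at a resonance. For the cycle with four added pages, we have $\gamma=\frac{20}{17}|\alpha-0.85|$ near $\alpha=0.85$. By Theorems 4.2 and 4.4, a change of $\alpha$ by $CN^{-1/2}$ lowers $I'_\infty(F)$ from more than $0.11$ to less than $0.01$.
\end{remark}

\begin{remark}\rm
Let $\alpha>1/\sqrt2$. On circulant tournaments and on directed cycles, $NI_\infty(i)=1$ by symmetry. Adding the farm of Theorem 4.1 changes neither the graphon limit of the former nor the local limit of the latter. Afterwards, however, every limit law of $N'I'_\infty(i)$ at a uniformly chosen page has mean at most $1-c$, by Fatou's lemma. Hence the extension to graph limits proposed in \cite{Ho} cannot be continuous for $I_\infty$. In contrast, the classical PageRank is continuous under local convergence \cite{GHL}.
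\end{remark}

\section{Proofs of the theorems}
We first express the rank through ${\bm T}$ and prove Theorem 4.2. We then determine how accurately a farm can produce a given eigenvalue, and analyze the resulting resonance. We use the standard perturbation bounds for isolated eigenvalues and eigenprojections of symmetric matrices \cite{Kato}.

\subsection{Reduction to the matrix ${\bm T}$}
For a real vector $x$ and $|\lambda|<1$, put
\[
\Phi(\lambda,x)=\frac{(1-2\lambda^2)x^2+{\bm G}\tp x^2}{2(1-\lambda^2)} .
\]
Since ${\bm G}$ is stochastic, the Cauchy--Schwarz inequality gives
\begin{equation}\label{CS}
({\bm G}\tp x^2)_i\ge({\bm T}x)_i^2 .
\end{equation}

\begin{lmm}
\begin{enumerate}[\rm(i)]
\item $I_q(i,m)\ge\bigl(\cos((2m-1){\bm\Theta})u\bigr)_i^2$.
\item Let $x_1,\ldots,x_n$ be real orthonormal eigenvectors of ${\bm T}$. Assume that their eigenvalues $\lambda_a$ lie in $[\delta,1-\delta]$ and differ pairwise by at least $d\in(0,1]$. Put $c_a=\ip{x_a}{u}$. Then
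\[
\Bigl\|\bar I_q(t,\cdot)-\sum_ac_a^2\Phi(\lambda_a,x_a)\Bigr\|_1\le2\Bigl\|u-\sum_ac_ax_a\Bigr\|+\frac{C(\delta,n)}{dt}.
\]
\end{enumerate}
\end{lmm}

\begin{proof}
The isometry ${\bm\Psi}x=\sum_jx_j\ket{\psi_j}$ satisfies Szegedy's relations
\[
{\bm\Psi}^*{\bm S}_w{\bm\Psi}={\bm T},\qquad {\bm U}{\bm\Psi}={\bm S}_w{\bm\Psi},\qquad {\bm U}{\bm S}_w{\bm\Psi}=2{\bm S}_w{\bm\Psi}{\bm T}-{\bm\Psi}.
\]
They imply the Chebyshev recurrence ${\bm U}^{l+1}{\bm\Psi}=2{\bm U}^l{\bm\Psi}{\bm T}-{\bm U}^{l-1}{\bm\Psi}$. Therefore, ${\bm\Psi}^*{\bm S}_w{\bm U}^l{\bm\Psi}=\cos((l-1){\bm\Theta})$. The unit vector ${\bm S}_w\ket{\psi_i}$ lies in ${\bf C}^N\otimes\ket i$, and $\ket{\psi(0)}={\bm\Psi}u$. This proves (i).

For two states, define $[\xi,\tilde\xi]_i=\sum_j\braket{\xi|j,i}\braket{j,i|\tilde\xi}$. Then $\|[\xi,\tilde\xi]\|_1\le\|\xi\|\|\tilde\xi\|$, and $I_q(\cdot,m)=[{\bm U}^{2m}{\bm\Psi}u,{\bm U}^{2m}{\bm\Psi}u]$. Replacing $u$ by $\sum_ac_ax_a$ thus costs at most the first error term in (ii).

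With $\lambda_a=\cos\theta_a$, the recurrence gives
\[
{\bm U}^l{\bm\Psi}x_a=e^{\ii l\theta_a}\xi_a+e^{-\ii l\theta_a}\overline{\xi_a},\qquad
\xi_a=\frac{{\bm S}_w{\bm\Psi}x_a-e^{-\ii\theta_a}{\bm\Psi}x_a}{2\ii\sin\theta_a}.
\]
Here $\|\xi_a\|^2=1/2$, and
\[
4\sin^2\theta_a\,[\xi_a,\xi_a]_i=(x_a)_i^2+({\bm G}\tp x_a^2)_i-2\lambda_a(x_a)_i({\bm T}x_a)_i .
\]
Hence $[\xi_a,\xi_a]=[\overline{\xi_a},\overline{\xi_a}]=\Phi(\lambda_a,x_a)/2$. The $2n$ numbers $e^{\pm2\ii\theta_a}$ differ pairwise by at least $c(\delta)d$. Summing geometric series, we find that the time average of each cross term has $1$-norm at most $C/(dt)$.
\end{proof}

\begin{lmm}
We have ${\bm T}=ss\tp+\alpha{\bm X}+{\bm R}$, where $0\le R_{ij}\le(\sqrt{h_{ij}}+\sqrt{h_{ji}})/\sqrt N$. Moreover, for every vector $x$,
\[
\|{\bm R}\|\le2\sqrt{\Delta/N},\qquad\|{\bm X}x\|\le\sqrt{r\Delta}\,\|x\|_\infty,\qquad{\rm tr}\,{\bm T}^2\le r+3 .
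\]
\end{lmm}

\begin{proof}
We have $T_{ij}=\sqrt{(\alpha h_{ij}+s_i^2)(\alpha h_{ji}+s_j^2)}$. The Cauchy--Schwarz inequality gives $R_{ij}\ge0$, and the subadditivity of the square root gives the upper bound on $R_{ij}$. The bound on $\|{\bm R}\|$ follows from
\[
\sum_i\Bigl(\sum_j\sqrt{h_{ij}}\,x_j\Bigr)^2\le\sum_i\sum_{j:\,i\to j}x_j^2\le\Delta\|x\|^2 .
\]
Each row of ${\bm X}$ has at most $\Delta$ nonzero entries, which gives the bound on ${\bm X}x$. Finally, ${\rm tr}\,{\bm T}^2\le\sum_{i,j}(h_{ij}+1/N)(h_{ji}+1/N)\le r+3$.
\end{proof}

\subsection{Proof of Theorem 4.2}
Put $\omega=\sqrt\beta+\sqrt{(1+r)\Delta/N}$. We may assume that $\omega/\gamma$ is less than a small constant, because the statement is trivial otherwise. Since $\|{\bm X}\|\le\|{\bm T}\|/\alpha$, we have $\gamma\le2$, and so $\omega$ is also small.

Let ${\bm E}={\bm I}-uu\tp$. Lemma 5.2 and the bound $\|s-\sqrt{1-\alpha}\,u\|\le\sqrt\beta$ give
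\[
\|{\bm X}-{\bm E}{\bm X}{\bm E}\|\le C\omega,\qquad\|{\bm T}-(1-\alpha)uu\tp-\alpha{\bm E}{\bm X}{\bm E}\|\le C\omega .
\]
By the first inequality, $1-\alpha$ is a simple eigenvalue of $(1-\alpha)uu\tp+\alpha{\bm E}{\bm X}{\bm E}$, with eigenvector $u$. Its distance from the other eigenvalues is at least $\gamma/2$. By the second inequality, ${\bm T}$ has a unit eigenvector $x$ with eigenvalue $\lambda$ such that $|\lambda-(1-\alpha)|\le C\omega$ and $\|x-u\|\le C\omega/\gamma$.

We apply Lemma 5.1(ii) with $n=d=1$, and use $\|x^2-u^2\|_1\le2\|x-u\|$. This yields
\[
\|\bar I_q(t,\cdot)-\Phi(1-\alpha,u)\|_1\le C(\omega/\gamma+1/t).
\]
It remains to observe that
\[
\Phi(1-\alpha,u)=u^2+\frac{({\bm G}\tp-{\bm I})u^2}{2\alpha(2-\alpha)}=u^2+b_\alpha({\bm W}\tp-{\bm I})u^2=p_\alpha .
\]
This proves Theorem 4.2.

\subsection{Eigenvalues of small farms}
The next two lemmas show that $k$ pages can match about $2^k$ digits of a prescribed eigenvalue, and typically no more. The construction is a matrix version of the Fibonacci--Sylvester greedy expansion into unit fractions.

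\begin{lmm}
Let $\delta\in(0,1/2)$, $\rho\in[\delta,1-\delta]$ and $0<\varepsilon\le\delta/2$. There are a tree with at most $\log_2\log(1/\varepsilon)+C$ vertices and integers $d_v$ with $\deg v\le d_v\le C/\varepsilon$ that have the following property. Let ${\bm A}$ be the adjacency matrix, and let ${\bm D}={\rm diag}(d_v)$. Then the largest eigenvalue of ${\bm D}^{-1/2}{\bm A}{\bm D}^{-1/2}$ lies in $[\rho-\varepsilon,\rho)$, its nonnegative unit eigenvector $\phi$ satisfies $\|\phi\|_1\le C$, and the other eigenvalues are at most $\delta/4$. The constants depend only on $\delta$.
\end{lmm}

\begin{proof}
We grow the tree while keeping $\rho{\bm D}-{\bm A}$ positive definite, and we denote its inverse by ${\bm\Gamma}$. A step attaches a new leaf $v$ to a vertex $p$ and sets $d_v=\lfloor\Gamma_{pp}/\rho\rfloor+1$. The Schur complement $\xi=\rho d_v-\Gamma_{pp}$ lies in $(0,\rho]$, so that positive definiteness is preserved. For old vertices $i,l$, the new inverse is given by
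\begin{equation}\label{update}
\Gamma^{\rm new}_{il}=\Gamma_{il}+\frac{\Gamma_{ip}\Gamma_{pl}}{\xi},\qquad\Gamma^{\rm new}_{iv}=\frac{\Gamma_{ip}}\xi,\qquad\Gamma^{\rm new}_{vv}=\frac1\xi .
\end{equation}
In particular, all entries remain positive.

Let $\lambda_{\max}<\rho$ be the current largest eigenvalue of ${\bm D}^{-1/2}{\bm A}{\bm D}^{-1/2}$. Since $(\rho-{\bm D}^{-1/2}{\bm A}{\bm D}^{-1/2})^{-1}={\bm D}^{1/2}{\bm\Gamma}{\bm D}^{1/2}$, every vertex $p$ satisfies
\begin{equation}\label{gap}
\Gamma_{pp}\le(\rho-\lambda_{\max})^{-1}.
\end{equation}
We stop as soon as $\rho-\lambda_{\max}\le\varepsilon$. By \eqref{gap}, every leaf added before then has $d_v\le1+1/(\delta\varepsilon)$. The steps are taken in two stages. Put $b=4/\sqrt\delta$.

{\it First stage.} We start from a root $0$, with a constant $d_0$ such that $\delta d_0\ge\lceil\log_2(b^2/\delta)\rceil+2$. We attach leaves to the root until $\Gamma_{00}\ge b^2$. Initially, $1/\Gamma_{00}=\rho d_0$. While $\Gamma_{00}<\rho$, the new leaf has $d_v=1$, and $1/\Gamma_{00}$ decreases by $1/\rho$. There are thus at most $\rho^2d_0\le(1-\delta)d_0$ such steps. Once $\Gamma_{00}\ge\rho$, each step at least doubles $\Gamma_{00}$. The first stage therefore uses at most $d_0-2$ leaves.

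{\it Second stage.} We add vertices labeled $j=1,2,\ldots$, and attach $j$ to $p(j)=\lfloor j/3\rfloor$. The root gains two neighbors, and each vertex $j\ge1$ has at most four neighbors. Define
\[
L_0=1,\qquad L_j=2L_{j-1}-\tilde L_{p(j)},\qquad\text{where }\tilde L_0=0\text{ and }\tilde L_i=L_i\ (i\ge1).
\]
By \eqref{update}, $\xi\le1$ and induction, we have after the addition of $j$
\begin{equation}\label{growth}
\Gamma_{il}\ge b^{2L_j-\tilde L_i-\tilde L_l}\qquad(0\le i,l\le j).
\end{equation}
The increment $L_j-L_{j-1}=L_{j-1}-\tilde L_{p(j)}$ equals $j$ for $j=1,2$. For $j\ge3$, it is at least $j-1-p(j)\ge j/3$, by induction. The diagonal entry for $p(j)$ in \eqref{growth}, taken before $j$ is added, now gives
\begin{equation}\label{degrees}
d_j\ge b^{2(L_j-L_{j-1})}\ge b^{2\lceil j/3\rceil}\ge16 .
\end{equation}
Hence $d_v\ge\deg v$ for all vertices. Since $L_j\le2^j$, the recurrence also gives
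\[
2^{-j}L_j\ge1-\sum_{i\ge3}2^{\lfloor i/3\rfloor-i}=\frac5{12}.
\]
Thus $\rho-\lambda_{\max}\le1/\Gamma_{00}\le b^{-2L_j}\le2^{-2^j}$, and the process stops with $j\le\lceil\log_2\log_2(1/\varepsilon)\rceil$.

If the root is deleted from ${\bm D}^{-1/2}{\bm A}{\bm D}^{-1/2}$, the remaining row sums are at most $4/b^2=\delta/4$. By interlacing, the second eigenvalue is at most $\delta/4$. Finally, $\lambda_{\max}\ge\delta/2$, and $\lambda_{\max}\phi_j\le4/\sqrt{d_j}$ for the vertices of the second stage. There are at most $d_0$ other vertices, so that \eqref{degrees} implies $\|\phi\|_1\le C$.
\end{proof}

\begin{lmm}
For almost every $\rho>0$, there is $K>1$ such that ${\rm dist}(\rho,\sigma({\bm X}_F))\ge K^{-2^k}$ for every $k$ and every farm of $k$ pages on any network.
\end{lmm}

\begin{proof}
The entries of ${\bm X}_F$ have the form $a_{il}/\sqrt{d_id_l}$, with $a_{il}\in\{0,1\}$ and positive integers $d_i$. We order the pages so that $d_1\le\cdots\le d_k$. Fix $\rho_0\in(0,1)$ and an integer $L\ge6/\rho_0$, and define
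\[
M_j=L\,8^{j^2}\prod_{i<j}M_i\qquad(j\ge1).
\]
Then $M_{j+1}\ge2M_j$. We also have $2^{-j}\log\prod_{i\le j}M_i=\sum_{i\le j}2^{-i}\log(L8^{i^2})$, which gives $M_j\le(8^6L)^{2^j}$.

Let $j\le k+1$ be the least index such that $d_l>2^{l-j}M_j$ for all $j\le l\le k$. For each $i<j$, there is $l\ge i$ with $d_l\le2^{l-i}M_i$. Since $M_j\ge2^{j-i}M_i$, this $l$ must be less than $j$. Hence $d_i\le2^jM_i$ for all $i<j$.

Split ${\bm X}_F$ into blocks according to the indices $i<j$ and $l\ge j$. The leading block ${\bm X}_{11}$ is one of at most $4^{j^2}\prod_{i<j}M_i$ matrices. Its eigenvalues therefore belong to a set $Z_j$ of at most $j4^{j^2}\prod_{i<j}M_i$ numbers, which depends neither on $k$ nor on the farm. Since $\sum_{l\ge j}1/d_l\le2/M_j$, the Hilbert--Schmidt norm gives
\[
\|{\bm X}_{22}\|\le2/M_j,\qquad\|{\bm X}_{12}\|^2\le2j/M_j .
\]

Suppose that $\rho\ge\rho_0$, and that $|\rho-\lambda|\le1/M_{k+1}$ for an eigenvalue $\lambda$ of ${\bm X}_F$. Then $\lambda-\|{\bm X}_{22}\|\ge\rho_0/2$. The leading part $x$ of an eigenvector is thus nonzero, and it satisfies
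\[
(\lambda-{\bm X}_{11})x={\bm X}_{12}(\lambda-{\bm X}_{22})^{-1}{\bm X}_{21}x .
\]
It follows that ${\rm dist}(\rho,Z_j)\le5j/(\rho_0M_j)$. The set of $\rho$ for which this holds with some $j$ has measure at most
\[
\frac{10}{\rho_0L}\sum_{j\ge1}j^22^{-j^2}.
\]
Every $\rho\ge\rho_0$ outside this set satisfies the lemma with $K=(8^6L)^2$. We now let $L\to\infty$, and then $\rho_0\to0$.
\end{proof}

\subsection{Proof of Theorem 4.3}
We begin with (ii), which is an argument of the kind used in \cite{BBBV}. Let ${\bm E}$ be the projection onto the span of all $\ket{j,l}$ with $j\in F$ or $l\in F$. It commutes with ${\bm S}_w$. Both ${\bm E}$ and ${\bm B}'$ are block diagonal with respect to the first factor. We have ${\bm E}\ket{\psi'_j}=\ket{\psi'_j}$ for $j\in F$, and $\|{\bm E}\ket{\psi_j'}\|^2\le k/N$ for $j\in V$. Therefore,
\[
\|{\bm E}{\bm U}'-{\bm U}'{\bm E}\|\le2\sqrt{k/N},\qquad\|{\bm E}\ket{\psi'(0)}\|\le\sqrt{2k/N}.
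\]
Hence $\sqrt{I_q'(F,m)}\le\|{\bm E}({\bm U}')^{2m}\ket{\psi'(0)}\|\le(4m+2)\sqrt{k/N}$.

For (i), let $\alpha$ be such that $\rho=(1-\alpha)/\alpha$ satisfies Lemma 5.4. The enlarged network has $\beta'\le k/N$, $r'\le k$, $\Delta'\le\Delta+k$, and ${\bm X}'=0\oplus{\bm X}_F$. If $k\le\log_2\log N-C$ with $C$ large, then $K^{-2^k}\ge N^{-\eta/8}$, and so $\gamma'\ge cN^{-\eta/8}$. Theorem 4.2 gives
\[
\|\bar I'_q(t,\cdot)-p'_\alpha\|_1\le C\bigl((k+1)N^{-3\eta/8}+t^{-1}\bigr).
\]
Since $\|p'_\alpha-p_\alpha\|_1\le2k/N$, the second inequality of (i) follows. As $p_\alpha(F)=0$, it implies the first inequality for $t\ge N^{1/3}$. For $t<N^{1/3}$, the first inequality follows from (ii).

\subsection{Perturbation on ${\bm T}$ by a farm}
We prove Theorem 4.1 under the following condition, which involves a fixed $\delta>0$.

\medskip
\noindent{\bf (R)} {\it There is an interval $J\subset[\delta,\alpha-\delta]$ whose endpoints are at distance at least $\delta$ from $\sigma({\bm T})$, such that the eigenprojection ${\bm P}$ of ${\bm T}$ for $J$ satisfies ${\rm rank}\,{\bm P}\le1/\delta$ and $|\ip{s}{{\bm P}u}|\ge\delta$.}

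\begin{lmm}
Each of the conditions {\rm(a)} and {\rm(b)} in Theorem {\rm4.1} implies {\rm(R)} for large $N$. In case {\rm(a)}, $\delta$ depends only on $\alpha$.
\end{lmm}

\begin{proof}
In both cases ${\rm tr}\,{\bm T}^2=O(1)$, so that only $O(1)$ eigenvalues exceed any fixed positive number. An interval of length at least $c$ in $[c,1]$ therefore contains a point whose distance from $\sigma({\bm T})$ is bounded below.

In case (a),
\[
{\rm tr}\,{\bm T}^2=\sum_{i,j}g_{ij}g_{ji}=2\alpha(1-\alpha)+(1-\alpha)^2=1-\alpha^2 .
\]
Hence $\|{\bm T}\|\le\sqrt{1-\alpha^2}<\alpha$. We take $(\alpha+\sqrt{1-\alpha^2})/2$ as the right endpoint of $J$, and choose the left endpoint in $[(1-\alpha)/4,(1-\alpha)/2]$. Then
\[
1-\alpha\le\ip{u}{{\bm T}u}\le(1-\alpha)/2+\ip{u}{{\bm P}u}.
\]
Since $s=\sqrt{1-\alpha}\,u$, condition (R) follows.

In case (b), the number $\lambda_0=\|s\|^2=1-\alpha+\alpha\beta$ lies in $[2\eta,\alpha-2\eta]$ for a fixed $\eta>0$. We choose the endpoints of $J$ on both sides of $\lambda_0$, at distances between $\eta/2$ and $\eta$ from it. Lemma 5.2 gives $\|({\bm T}-\lambda_0)s\|=o(1)$. Hence ${\bm P}s=s+o(1)$, and $\ip{s}{{\bm P}u}\ge\sqrt{1-\alpha}-o(1)$.
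\end{proof}

Assume (R). We call a farm {\it admissible} if it has the following properties.
\begin{itemize}
\item It has $k=O(\log\log N)$ pages. Their out-degrees are positive and $O(N^{2/3})$, and all links within $F$ are reciprocal.
\item The matrix $\alpha{\bm X}_F$ has $n=O(1)$ eigenvalues $\lambda_1,\ldots,\lambda_n$ in $J$, at distance at least $\delta/2$ from its endpoints. They have nonnegative orthonormal eigenvectors $\phi_l$ with $\|\phi_l\|_1=O(1)$. The other eigenvalues are at most $\delta/4$.
\item The set $Z\subset V$ of pages linked from $F$ satisfies $\sum_{j\in Z}P_{jj}=o(1)$.
\end{itemize}

A tree from Lemma 5.3 with $\varepsilon=N^{-2/3}$ becomes a farm as follows. Each edge is replaced by two opposite links. Each vertex $v$ also links to $d_v-\deg v$ pages of $V$, chosen among the $O(N^{2/3})$ pages with the smallest $P_{jj}$. Then ${\bm X}_F={\bm D}^{-1/2}{\bm A}{\bm D}^{-1/2}$, and $\sum_{j\in Z}P_{jj}=O(N^{-1/3})$ because ${\rm tr}\,{\bm P}\le1/\delta$. We call this the {\it tree tuned to} $\alpha\rho$. A bounded number of trees, each tuned to within $o(1)$ of a point of $\sigma({\bm T})\cap J$, form an admissible farm.

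\begin{lmm}
For an admissible farm, let ${\bm Q}={\bm P}+\sum_l\phi_l\phi_l\tp$, and let ${\bm Q}'$ be the eigenprojection of ${\bm T}'$ for $J$. Put
\[
{\bm M}={\bm T}{\bm P}+\sum_l\lambda_l\phi_l\phi_l\tp+\sqrt{\frac{1-\alpha}N}\sum_l\|\phi_l\|_1\bigl({\bm P}s\,\phi_l\tp+\phi_l({\bm P}s)\tp\bigr).
\]
Then
\begin{gather}
\|{\bm Q}'-{\bm Q}\|=o(1),\qquad\|({\bm T}'-\lambda_l)\phi_l\|=O(N^{-1/2}),\label{quasi}\\
\|({\bm Q}{\bm T}'-{\bm M}){\bm Q}'\|=o(N^{-1/2}).\label{eff}
\end{gather}
\end{lmm}

\begin{proof}
Put ${\bm Y}={\bm T}'-({\bm T}\oplus\alpha{\bm X}_F)$ and $a=(1-\alpha)/N'$. We estimate the blocks of ${\bm Y}$.

On $V\times V$, we have $(N/N')g_{ij}\le g'_{ij}\le g_{ij}$. Hence $|Y_{ij}|\le(k/N)T_{ij}$, and this block has norm at most $k/N$.

On $F\times F$, the entry of an unlinked pair is $a$. By the inequality of arithmetic and geometric means, the entry of a linked pair satisfies
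\[
0\le\sqrt{\Bigl(\frac\alpha{D_i}+a\Bigr)\Bigl(\frac\alpha{D_j}+a\Bigr)}-\frac\alpha{\sqrt{D_iD_j}}\le\frac{a(D_i+D_j)}{2\sqrt{D_iD_j}}=O(N^{-2/3}).
\]
Both diagonal blocks therefore have norm $o(N^{-1/2})$.

For $j\in V$ and $f\in F$, we have $Y_{jf}=\sqrt{N/N'}\,s_j\sqrt{g'_{fj}}$. Each column of this block has norm at most $N^{-1/2}$. It equals $\sqrt{aN/N'}\,s+z_f$, where $z_f$ is supported on $Z$ and $\|z_f\|\le N^{-1/2}$. Moreover,
\[
\|{\bm P}z_f\|\le\Bigl(\sum_{j\in Z}P_{jj}\Bigr)^{1/2}\|z_f\|=o(N^{-1/2}).
\]
Using $\|\phi_l\|_1=O(1)$, we conclude that
\[
\|{\bm Y}\|=O(\sqrt{k/N}),\qquad\|{\bm Y}\phi_l\|=O(N^{-1/2}),\qquad\|{\bm Q}{\bm T}'{\bm Q}-{\bm M}\|=o(N^{-1/2}).
\]

Now, ${\bm Q}$ is the eigenprojection of ${\bm T}\oplus\alpha{\bm X}_F$ for $J$. The circle with diameter $J$ is at distance at least $\delta/2$ from the spectrum of this matrix. Integrating the resolvents over the circle gives $\|{\bm Q}'-{\bm Q}\|=O(\|{\bm Y}\|)$, which completes the proof of \eqref{quasi}. Finally,
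\[
({\bm Q}{\bm T}'-{\bm Q}{\bm T}'{\bm Q}){\bm Q}'={\bm Q}{\bm Y}({\bm I}-{\bm Q}){\bm Q}'
\]
has norm $O(\|{\bm Y}\|^2)=O(k/N)$. This proves \eqref{eff}.
\end{proof}

\subsection{Proof of Theorem 4.1}
Condition (R) allows several eigenvalues of ${\bm T}$ in $J$ to be arbitrarily close to one another. We therefore need an estimate that is independent of their spacing. The following inequality is of a known Nikolskii type (see \cite{BE}), and we include its proof.

\begin{lmm}
Let $h$ be a linear combination of $n$ functions $e^{\ii\omega x}$, on ${\bf R}$ with Lebesgue measure or on ${\bf Z}$ with counting measure. For every point $x_0$ and every positive $\ell$ in the domain,
\[
|h(x_0)|^2\le\frac n\ell\int_{|x-x_0|<\ell}|h(x)|^2\,{\rm d}x .
\]
\end{lmm}

\begin{proof}
Restrict the span of these functions to $[0,\ell)$, and take an orthonormal basis $\{e_i\}$ of the resulting space. The integral of $\sum_i|e_i|^2$ is at most $n$, so that $\sum_i|e_i(y)|^2\le n/\ell$ at some $y\in[0,\ell)$. By the Cauchy--Schwarz inequality, every $g$ in the span satisfies $|g(y)|^2\le(n/\ell)\int_{[0,\ell)}|g|^2$. We apply this to $g(x)=h(x+x_0-y)$.
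\end{proof}

We now prove Theorem 4.1 in four steps. By Lemma 5.5, we may assume (R). Put $\tau_0=\varepsilon_0\sqrt N$, where the constant $\varepsilon_0\le1/4$ will be fixed in Step 2.

{\it Step 1: choice of the farm.} Write
\[
h(\tau)=\ip{s}{e^{\ii\tau{\bm T}}{\bm P}u}=\sum_{\lambda\in\sigma({\bm T})\cap J}c_\lambda e^{\ii\lambda\tau}.
\]
The $c_\lambda$ are real, $\sum|c_\lambda|\le1$, and $|h(0)|\ge\delta$. Since $|h|$ is even, Lemma 5.7 gives
\[
\frac{\delta^3\tau_0}2\le\int_0^{\tau_0}|h|^2\,{\rm d}\tau=\sum_\lambda c_\lambda\int_0^{\tau_0}e^{-\ii\lambda\tau}h(\tau)\,{\rm d}\tau .
\]
Hence some $\lambda\in\sigma({\bm T})\cap J$ satisfies
\begin{equation}\label{freq}
\Bigl|\int_0^{\tau_0}e^{-\ii\lambda\tau}h(\tau)\,{\rm d}\tau\Bigr|\ge\frac{\delta^3\tau_0}2 .
\end{equation}
Let $F$ be the tree tuned to this $\lambda$. It has at most $\log_2\log N+C$ pages and $o(N)$ links. We apply Lemma 5.6 with $n=1$ and $\phi=\phi_1$. Since $\lambda_1=\lambda+O(N^{-2/3})$, we may replace $\lambda_1$ by $\lambda$ in that lemma.

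{\it Step 2: growth of the amplitude.} Since ${\bm M}{\bm Q}={\bm M}$, \eqref{eff} shows that the derivative of $e^{-\ii\tau{\bm M}}{\bm Q}e^{\ii\tau{\bm T}'}{\bm Q}'$ has norm $o(N^{-1/2})$. Together with \eqref{quasi} and $u'=u+o(1)$, this gives
\[
\ip{\phi}{e^{\ii\tau_0{\bm T}'}u'}=\ip{\phi}{e^{\ii\tau_0{\bm M}}{\bm P}u}+o(1).
\]
The last term in the definition of ${\bm M}$ has norm at most $CN^{-1/2}$, where $C$ does not depend on $\varepsilon_0$. Duhamel's formula, expanded to first order in this term, yields
\[
\ip{\phi}{e^{\ii\tau_0{\bm M}}{\bm P}u}=\ii e^{\ii\lambda\tau_0}\sqrt{\frac{1-\alpha}N}\,\|\phi\|_1\int_0^{\tau_0}e^{-\ii\lambda\tau}h(\tau)\,{\rm d}\tau+O(\varepsilon_0^2).
\]
By \eqref{freq} and $\|\phi\|_1\ge1$, the modulus is at least $c\varepsilon_0-C\varepsilon_0^2$. We fix a sufficiently small $\varepsilon_0$ and obtain
\begin{equation}\label{cont}
|\ip{\phi}{e^{\ii\tau{\bm T}'}u'}|\ge c
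\end{equation}
for $\tau=\tau_0$ and large $N$. By \eqref{quasi}, the derivative of $e^{-\ii\lambda\tau}\ip{\phi}{e^{\ii\tau{\bm T}'}u'}$ is $O(N^{-1/2})$. Since all data are real, \eqref{cont} therefore holds whenever $|\tau|=\tau_0+O(1)$.

{\it Step 3: return to the discrete walk.} Put $\theta=\arccos\lambda$ and $z(l)=\ip{\phi}{e^{\ii l{\bm\Theta}'}u'}$. Since $\lambda\in[\delta,1-\delta]$, we have, for all $x\in[-1,1]$,
\[
\bigl|e^{\ii l\arccos x}-e^{\ii l\theta-\ii l(x-\lambda)/\sin\theta}\bigr|\le\min\{2,Cl(x-\lambda)^2\}\le C\sqrt l\,|x-\lambda| .
\]
Choose an odd $l$ with $l/\sin\theta=\tau_0+O(1)$. By \eqref{quasi}, substituting $x={\bm T}'$ and applying the result to $\phi$ gives an error $O(N^{-1/4})$. Hence $|z(l)|\ge c$ by \eqref{cont}. Likewise, \eqref{quasi} gives $z(l+2)=e^{2\ii\theta}z(l)+o(1)$. Since $\sin2\theta\ge c$, at least one of $|{\rm Re}\,z(l)|$ and $|{\rm Re}\,z(l+2)|$ is bounded below. In other words, the sequence
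\[
A(m)=\ip{\phi}{\cos((2m-1){\bm\Theta}')u'}
\]
satisfies $|A(m_1)|\ge c$ for some $1\le m_1\le\sqrt N/4$.

{\it Step 4: all later times.} Define $A_0(m)$ by replacing $\phi$ with ${\bm Q}'\phi$ in $A(m)$. By \eqref{quasi}, $A_0-A=o(1)$ uniformly in $m$. The sequence $A_0$ is a combination of at most $2\,{\rm rank}\,{\bm Q}=O(1)$ exponentials, and $A_0(1-m)=A_0(m)$. For finite $t\ge\sqrt N$, we apply Lemma 5.7 at $m_1$ with $\ell=\lfloor t/2\rfloor$, and reflect the negative indices. This gives
\[
c\le A_0(m_1)^2\le\frac Ct\sum_{m=0}^{t-1}A_0(m)^2 .
\]
For large $N$, the same lower bound holds for $A$, with a smaller constant that is independent of $t$. On the other hand, the Cauchy--Schwarz inequality and Lemma 5.1(i) give $A(m)^2\le\|\phi\|_1\sum_{f\in F}\phi_fI_q'(f,m)$. Therefore,
\[
c\le\|\phi\|_1^2\max_{f\in F}\bar I_q'(t,f).
\]
Since $\|\phi\|_1\le C$, this proves Theorem 4.1 for finite $t$. The case $t=\infty$ follows by taking the limit.

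\subsection{Proof of Theorem 4.4}
By Lemma 5.2, ${\bm T}=(1-\alpha)uu\tp+{\bm R}$ with $\|{\bm R}\|=o(1)$. Condition (R) thus holds for a fixed interval $J$ around $1-\alpha$. We have ${\bm P}=vv\tp$, where ${\bm T}v=\lambda v$ and
\begin{equation}\label{top}
v=u+o(1),\qquad\lambda=1-\alpha+\ip{u}{{\bm R}u}+O(\Delta/N).
\end{equation}

Consider an admissible farm with $\lambda_l=\lambda+y_lN^{-1/2}+o(N^{-1/2})$, where the $y_l$ are bounded and uniformly separated. In the basis $v,\phi_1,\ldots,\phi_n$ of the range of ${\bm Q}$, we have ${\bm M}=\lambda{\bm I}+N^{-1/2}{\bm\Lambda}+o(N^{-1/2})$, where
\[
{\bm\Lambda}=\begin{pmatrix}0&\kappa\tp\\ \kappa&{\rm diag}(y_l)\end{pmatrix},\qquad\kappa_l=(1-\alpha)\|\phi_l\|_1\in[1-\alpha,C].
\]
Let $(c_{a0},\ldots,c_{an})$, $0\le a\le n$, be orthonormal eigenvectors of ${\bm\Lambda}$, with eigenvalues $z_a$. The eigenvalue equations force $c_{a0}\ne0$ and $z_a\ne y_l$, and they give
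\begin{equation}\label{arrow}
c_{al}=\frac{\kappa_lc_{a0}}{z_a-y_l}.
\end{equation}
The $z_a$ are therefore simple. By compactness, they are uniformly separated.

Let $x$ be a real unit eigenvector of ${\bm T}'$ with eigenvalue $\zeta\in J$. Lemma 5.6 gives ${\bm Q}x=x+o(1)$ and $({\bm M}-\zeta){\bm Q}x=o(N^{-1/2})$. Hence, for some $a$ and up to sign,
\[
\zeta=\lambda+z_aN^{-1/2}+o(N^{-1/2}),\qquad x=c_{a0}u+\sum_{l\ge1}c_{al}\phi_l+o(1).
\]
The $n+1$ orthonormal eigenvectors in the range of ${\bm Q}'$ must correspond to different $a$. Lemma 5.1(ii) thus applies with $d=cN^{-1/2}$, and its error is $o(1)$.

The vectors $u,\phi_1,\ldots,\phi_n$ have disjoint supports, and $\Phi'(1-\alpha,u)(F)=o(1)$. We obtain
\begin{equation}\label{share}
\bar I_q'(t,F)=\sum_{l\ge1}q_l\,\Phi'(1-\alpha,\phi_l)(F)+o(1),\qquad q_l=\sum_ac_{a0}^2c_{al}^2 .
\end{equation}
Note that $\sum_{l\ge0}q_l=1$. By \eqref{CS} and \eqref{quasi}, $\Phi'(1-\alpha,\phi_l)(F)\ge1/2-o(1)$. The share is therefore at least $(1-q_0)/2-o(1)$.

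(i) Take one tree tuned to $\lambda$. Then $y_1=0$ and $q_0=1/2$.

(ii) Take $2L+1$ trees, tuned so that the $y_l$ are the numbers $j\eta$ with $j\in{\bf Z}$, $|j|\le L$. If $|z_a|\le L\eta$, then $z_a$ is within $\eta$ of some $y_l$, and \eqref{arrow} gives $c_{a0}^2\le\eta^2/(1-\alpha)^2$. Otherwise, the identity $\sum_ac_{a0}^2z_a^2=\|\kappa\|^2$ gives $c_{a0}^2\le C/(L\eta^2)$. Choosing first $\eta$ small and then $L$ large, we obtain $q_0\le\max_ac_{a0}^2\le\varepsilon$.

(iii) All four pages have out-degree $17$. The largest eigenvalue of $\alpha{\bm X}_F$ is thus $\frac{17}{20}\cdot\frac3{17}=1-\alpha$, and the other eigenvalues are negative. The farm is admissible, because $\#Z\le56$ and $\|v\|_\infty=o(1)$. We have $\phi_1=(1,1,1,1)\tp/2$ and $\kappa_1=0.3$.

For a link $i\to j$ of the original network, $R_{ij}=R_{ji}=\sqrt{\alpha(1-\alpha)/(ND_i)}+O(1/N)$. The other entries of ${\bm R}$ vanish. By \eqref{top},
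\[
\lambda=1-\alpha+2\nu\sqrt{\alpha(1-\alpha)/N}+O(\Delta/N).
\]
Since $\Delta=o(\sqrt N)$, we may take $y_1=-2\nu\sqrt{\alpha(1-\alpha)}$, so that $y_1^2=0.51\nu^2$. Diagonalizing the $2\times2$ matrix ${\bm\Lambda}$ gives
\[
q_1=\frac{2\kappa_1^2}{4\kappa_1^2+y_1^2}=\frac6{12+17\nu^2}.
\]
Each row of ${\bm G}'$ indexed by $F$ has mass $0.15+o(1)$ on $F$. Hence
\[
\Phi'(0.15,\phi_1)(F)=\frac{1-2(0.15)^2+0.15}{2(1-(0.15)^2)}+o(1)=\frac{13}{23}+o(1).
\]
The statement now follows from \eqref{share}.

\subsection{Proof of Theorem 4.5}
Here, the resonance takes place at the eigenvalue $0$. Put $\omega=\sqrt{k/N}=o(1)$. Let $V_0$ be the set of dangling nodes, and let $V_1$ be the set of the other pages that have no reciprocal link. Define
\[
z=\sqrt N\Bigl(\frac{1_{V_1}}{\sqrt{1-\alpha}\,\#V_1}-\frac{1_{V_0}}{\#V_0}\Bigr).
\]
Then $\ip sz=0$, ${\bm X}z=0$, $\ip uz=(1-\alpha)^{-1/2}-1>0$, and $\|z\|_\infty=O(N^{-1/2})$. Let $D_i^-$ be the in-degree of $i$. Since $\sum_iD_i=\sum_iD_i^-\le\sum_i(D_i^-)^2\le kN$, Lemma 5.2 gives
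\[
\|{\bm T}z\|^2=\|{\bm R}z\|^2\le\frac C{N^2}\sum_i\bigl(D_i+(D_i^-)^2\bigr)\le C\omega^2 .
\]
Let $m_0=\lfloor\varepsilon_0/\omega\rfloor$ with a small constant $\varepsilon_0<1$, and put
\[
y=\frac1{m_0^2}\sum_{m=1}^{m_0}\int_0^{2m-1}\cos(\tau{\bm T})u\,{\rm d}\tau .
\]
From $|\cos\tau x-1|\le\tau|x|$, we get $\ip zy=\ip zu+O(\varepsilon_0)$. For small $\varepsilon_0$, it follows that $\|y\|_1\ge c\sqrt N$. Hence $\sum_js_j|y_j|\ge c_1$ with a constant $c_1$ independent of $\varepsilon_0$.

Let all $k$ new pages link to the same nonempty set $S\subset V$. Put $a=(1-\alpha)/N'$. Every column of the $V\times F$ block of ${\bm T}'$ is then the vector $x$ given by
\[
x_j=\sqrt{N/N'}\,s_j\sqrt{a+\alpha1_S(j)/\#S}.
\]
We can choose $S$ so that $|\ip xy|\ge cN^{-1/2}$. To see this, fix $c_2>0$ small compared with $c_1$. If $|\ip sy|\ge c_2$, we take $S=V$. Otherwise, we take $S=\{j:y_j>0\}$. In that case $\sum_{j\in S}s_jy_j\ge(c_1-c_2)/2$, and
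\[
\sqrt{N'/N}\,\ip xy=\sqrt a\,\ip sy+\bigl(\sqrt{a+\alpha/\#S}-\sqrt a\bigr)\sum_{j\in S}s_jy_j\ge cN^{-1/2}.
\]

Let $\phi=1_F/\sqrt k$. As in the proof of Lemma 5.6, the $V\times V$ block of ${\bm T}'-{\bm T}$ has norm at most $\omega^2$, and $\|x\|\le N^{-1/2}$. All entries of the $F\times F$ block equal $a$. Therefore,
\[
\|{\bm T}'-{\bm T}\|=O(\omega),\qquad{\bm T}'\phi=\sqrt k\,x+O(\omega^2),\qquad u'=u+O(\omega).
\]
For $l=2m-1$ and $\zeta\in[-1,1]$, we have $(-1)^{m-1}\cos(l\arccos\zeta)=\sin(l\arcsin\zeta)$. This differs from $\sin l\zeta$ by at most $\min\{2,l\zeta^2\}\le\sqrt{2l}\,|\zeta|$. For $1\le m\le m_0$, we thus obtain
\begin{align*}
A(m)&\equiv(-1)^{m-1}\ip{\phi}{\cos(l{\bm\Theta}')u'}
=\int_0^l\ip{{\bm T}'\phi}{\cos(\tau{\bm T}')u'}\,{\rm d}\tau+O(\sqrt\omega)\\
&=\sqrt k\int_0^l\ip{x}{\cos(\tau{\bm T})u}\,{\rm d}\tau+O(\varepsilon_0^2)+o(1).
\end{align*}
The last step uses $\|\cos\tau{\bm T}'-\cos\tau{\bm T}\|\le\tau\|{\bm T}'-{\bm T}\|$.

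The mean of $A(1),\ldots,A(m_0)$ is therefore $m_0\sqrt k\,\ip xy+O(\varepsilon_0^2)+o(1)$. Its modulus is at least $c\varepsilon_0$ if $\varepsilon_0$ is small and $N$ is large. By Lemma 5.1(i), $I_q'(F,m)\ge A(m)^2$. For $t=\lceil1/\omega\rceil>m_0$, the Cauchy--Schwarz inequality now gives
\[
\bar I_q'(t,F)\ge\frac{m_0}t(c\varepsilon_0)^2\ge c\varepsilon_0^3 .
\]
This proves Theorem 4.5.

\section{Conclusion}
On large sparse networks with few reciprocal links and few dangling nodes, the time-averaged quantum PageRank shows two kinds of behavior. Away from resonance, it reduces to the weighted in-degree. At resonance, a constant part of it moves onto a few pages that the network does not link to. An outsider can create the resonance with $\log_2\log N+O(1)$ pages, and for almost every damping factor this many pages are needed.

Two questions remain open. For networks with large $r$, Theorem 4.5 gives a constant share at one time scale, and we do not know when this share persists as $t\to\infty$. We also do not know whether a variant of the walk, such as those of \cite{OM}, can satisfy a bound comparable to \eqref{classical}.

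\end{document}
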